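# Dichotomize and Span: The Exact Price of Turning Regression into Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirac Delta Regression and its relatives estimate a patient's outcome distribution by passing transformed outcomes to a regression algorithm. We determine how accurate any such conversion can be. Suppose that a regressor learns every binary endpoint of the outcome with mean squared error $R(m)$ from $m$ patients. For outcomes with $k$ values, we give a formula for the best total variation error that can be guaranteed from $n$ patients. The formula is exact up to constants for all $n$, all $k$ and every regular curve $R$, and it contains a jump. If $R(m)\asymp m^{-2r}$ with $r\le 1/4$, then order $k^{1/(2r)}\ge k^2$ patients are necessary. If $r>1/4$, then order $k$ patients suffice, as they would without covariates. We deduce the optimal rate for smooth conditional densities, which improves on the known conversion rate in an explicit region and proves it optimal everywhere else. A blocked form of Dirac Delta Regression attains the optimum efficiently with any linear smoother. With arbitrary regressors run on prespecified subsamples, improving on the known exponent requires superpolynomially many regressions.

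**Keywords:** Conditional Density Estimation, Regression, Minimax Rates, Randomized Clinical Trial

## 1. The Problem

Each arm of a randomized clinical trial supplies independent copies of a pair $(X,Y)$. Here $X$ holds a patient's baseline covariates, and $Y$ is the outcome under that arm's treatment. A new patient with covariates $x$ may care about remission, a particular side effect or some combination of symptoms. We can answer all such questions at once if we estimate the conditional law of $Y$ given $X=x$ in total variation.

Strobl and Visweswaran (2019) proposed *Dirac Delta Regression* (DDR) for recovering this law. DDR regresses an indicator, or a narrow kernel, of each outcome value on $X$. The user may choose the regressor, so DDR can exploit whatever structure that regressor exploits. The authors show that consistency of the regressions, together with regularity conditions, yields consistency up to smoothing bias. Their result leaves a quantitative question open: *if we know how quickly regression learns, how quickly can we learn the conditional distribution?*

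Suppose that $Y$ takes $k$ values and that every regression has root mean squared error $n^{-r}$. Regressing on an orthogonal basis then gives total variation error of order $\sqrt k\,n^{-r}$, so it requires about $k^{1/(2r)}$ patients. Estimating the distribution of $Y$ alone requires only about $k$. The gap matters for multivariate outcomes, where $k$ grows exponentially with the number of measurements. The existing conversion bounds do not tell us whether it can be closed.

> We determine the optimal conversion rate for every regular learning curve, and we attain it with an algorithm called Dichotomize and Span (DAS). The gap closes completely when regression converges faster than $n^{-1/4}$. It cannot be reduced by more than a constant factor when $r\le1/4$.

The explanation is geometric. The regression functions of all binary endpoints form a zonotope, whose generators are the $k$ conditional probability functions. A regressor that learns every point of this zonotope limits its metric entropy. The Gaussian width of a zonotope is proportional to the sum of the lengths of its generators, and this sum controls total variation. When $r>1/4$, the entropy integral converges and bounds the width independently of $k$. The conditional distribution must then be close to low rank, even though we assumed nothing about its rank.

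## 2. Related Work

Fan, Yao and Tong (1996) estimated conditional densities by local polynomial regression of a kernel-transformed outcome. DDR extends this idea to general regressors. FlexCode (Izbicki and Lee, 2017) regresses an orthogonal series instead, and it is the closest earlier work with a rate. It turns root mean squared error $n^{-r}$ for the coefficients into error $n^{-2r\beta/(2\beta+1)}$ for a univariate density of smoothness $\beta$. The probabilistic output codes of Langford and Beygelzimer (2005) are its discrete counterpart. Bos and Schmidt-Hieber (2023) and Reisach et al. (2025) more recently recast density and conditional density estimation as a single regression task. None of these works determines the best guarantee available from a given learning curve.

Other investigators start from a class of conditional densities. Efromovich (2007) treats smooth classes, and Bilodeau, Foster and Roy (2023) use the Hellinger entropy of the class. Kunkel, Trabs and Gneiting (2026) study minimax rates under multivariate scoring rules. Li, Neykov and Balakrishnan (2022) assume that the conditional law is Hölder continuous in total variation, which places every endpoint regression in one Hölder ball. Specific structure of this kind can permit faster rates than ours. We instead assume only that some regressor works, as a user of DDR or FlexCode does.

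Our argument draws on several established ideas. We bound entropy through Fano's inequality as in Yang and Barron (1999). The width identity for zonotopes is classical; compare Rodríguez-Piazza (1991). The iteration between Gaussian width and subspace approximation comes from Banach space theory (Pajor and Tomczak-Jaegermann, 1986; Pisier, 1989). Using regressions of transformed outcomes to find a subspace resembles the methods of Yin and Li (2011) and Halko, Martinsson and Tropp (2011).

We add (1) a proof that fast regression forces low rank, (2) a converter that exploits this fact without knowing the learning curve, and (3) matching lower bounds. Table 1 compares the guarantees.

| | Arbitrary regressor | Explicit rate | Matching lower bound |
|---|:-:|:-:|:-:|
| DDR | ✓ | | |
| FlexCode, output codes | ✓ | ✓ | |
| Class-specific minimax theory | | ✓ | ✓ |
| DAS | ✓ | ✓ | ✓ |

*Table 1: Guarantees of earlier approaches and of DAS.*

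## 3. Algorithm Design

### 3.1 Setup

We fix one arm and observe $n$ i.i.d. pairs $(X_i,Y_i)$ from a law $P$. The covariates may take values in any measurable space. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_X)$. Until Section 3.4, the outcome lies in $\{1,\dots,k\}$, and $p_y(x)=P(Y=y\mid X=x)$.

A *binary endpoint* is a variable $Z\in\{-1,1\}$ with $\mathbb E(Z\mid X,Y)=\phi(Y)$ for some measurable $\phi$ with values in $[-1,1]$. It is thus a dichotomized outcome, possibly recorded with error. Its regression function is
$$g_\phi(x)=\mathbb E(\phi(Y)\mid X=x).$$
A *regressor* is a possibly randomized algorithm that maps a sample of covariates and responses to a function of $x$. It is not told $\phi$. A *converter* is an estimator of the conditional law that may call the regressor as a black box.

We *normalize* an estimate by taking its positive part and rescaling it to total mass one at each $x$. We use the uniform law if the positive part vanishes. Normalization at most doubles the $L_1$ distance to any probability distribution.

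### 3.2 Dichotomize and Span

DAS uses the regressor only to discover features of $X$. It then regresses the outcome indicators linearly on a few of those features, so that all outcome values share them.

For the linear step we use the estimator of Forster and Warmuth (2002), which needs no conditions on the design. Let $F$ be a finite-dimensional space of functions, and suppose that we have $m$ observations. Given $x$, let $H$ be the orthogonal projection of $\mathbb R^{m+1}$ onto $\{(f(X_1),\dots,f(X_m),f(x)):f\in F\}$. We set
$$\tilde p_y(x)=(1-H_{m+1,m+1})\sum_{i\le m}H_{m+1,i}\,\mathbb 1(Y_i=y).\tag{1}$$

**Algorithm 1: Dichotomize and Span (DAS).** Split the data into four parts of size $\lfloor n/4\rfloor$. Return the uniform law if $n<4$.

1. On part one, regress $\phi(Y)$ on $X$ for every $\phi\in\{-1,1\}^k$. Call the results $\hat g_\phi$.
2. For each $N\le k$ and each list $\phi_1,\dots,\phi_{4N}$ of sign vectors, fit (1) on part two with $F=\operatorname{span}(\hat g_{\phi_1},\dots,\hat g_{\phi_{4N}})$, and normalize.
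3. For each $N$, choose one of these fits by validation on part three.
4. Normalize the series estimate $\check p_y=2^{-k}\sum_\phi\phi(y)\hat g_\phi$. Choose among it and the $k$ winners of Step 3 by validation on part four.

### 3.3 Loss Function & Validation

We measure the error of a conditional density $\hat f$ by
$$\mathcal L(\hat f,f)=\int\!\!\int|\hat f(y\mid x)-f(y\mid x)|\,dy\,dP_X(x),$$
with a sum over $y$ for discrete outcomes. This is twice the average total variation distance. It therefore controls the error in the probability of an event even when each patient asks about a different event.

We validate with the minimum distance method (Yatracos, 1985; Devroye and Lugosi, 2001). Given candidates $f_1,\dots,f_M$ and $m$ held-out patients, let $\mathcal S$ contain the sets $\{(x,y):f_j(y\mid x)>f_{j'}(y\mid x)\}$. We choose the index $j$ that minimizes
$$\hat\Delta_j=\max_{S\in\mathcal S}\Big|\frac1m\sum_{i\le m}\Big(\int\mathbb 1_S(X_i,y)f_j(y\mid X_i)\,dy-\mathbb 1_S(X_i,Y_i)\Big)\Big|.\tag{2}$$

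### 3.4 Further Refinements

*Continuous outcomes.* Suppose that $Y\in[0,1]^q$ has a conditional density of smoothness $\beta$. Divide the outcome space into cubes of side $h$. On each cube, take the tensor Bernstein polynomials of a fixed degree at least $\beta$. The resulting functions $B_1,\dots,B_k$ are nonnegative and sum to one, and $k\asymp h^{-q}$.

We round $Y$ to the label $j$ with probability $B_j(Y)$ and run DAS on the labels. We then normalize
$$\sum_j\hat p_j(x)B_j^*(y),\tag{3}$$
where $(B_j^*)$ is the $L_2$ dual basis of $(B_j)$ within their span. We fit on half of the data and choose $1/h\in\{1,\dots,n\}$ by validation on the other half.

*Linear smoothers.* A regressor is *linear* if it returns $\sum_iW_i(x)Z_i$, where the weights depend only on the covariates and independent randomness. Examples include kernel ridge regression and nearest neighbors when their tuning parameters depend only on the sample size.

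For these regressors we can avoid the search in DAS. We split half of the data into blocks of $m$ patients and compute the DDR estimate $\sum_iW_i(x)\mathbb 1(Y_i=y)$ in each block. We then average over blocks, normalize, and choose $m$ by validation on the other half. We call this procedure *blocked DDR*. It makes $O(kn\log n)$ calls to the regressor. Block averaging is familiar from Zhang, Duchi and Wainwright (2015). Here its purpose is to make the regressor smooth more heavily.

> In summary, DAS finds a few endpoints whose regression functions nearly span all of the conditional probabilities. With a linear smoother, averaging DDR over blocks has the same effect.

## 4. Theory

We first quantify the accuracy of the regressor.

**Assumption 1.** For every binary endpoint and every integer $m\ge1$, the regressor applied to $m$ i.i.d. copies of $(X,Z)$ returns a function $\hat g$ with $\mathbb E\|\hat g-g_\phi\|^2\le R(m)$.

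The assumption holds whenever all of the functions $g_\phi$ belong to a class on which the regressor has worst-case risk at most $R$. It covers all endpoints, whereas the analysis of FlexCode involves only the members of one basis. Our improvement uses this uniformity, and our lower bounds hold in spite of it.

We next require the learning curve to lie between two nonparametric power laws.

**Assumption 2.** The curve $R$ is defined on $[1,\infty)$ and has $R(1)\ge5$. For some $0<a\le b<1$, the function $m^aR(m)$ is nonincreasing and $m^bR(m)$ is nondecreasing.

The bound on $R(1)$ is a normalization, since we may always enlarge $R$. Constants $c,C>0$ and the relation $\asymp$ depend only on $a$, $b$ and $R(1)$, and on the smoothness parameters when these are present. Define
$$\Psi(n,k)=\int_1^\infty\sqrt{R(m)\,\min\Big\{mR(m),\;k,\;\frac{km}{n}\Big\}}\;\frac{dm}{m}.$$

Our main result identifies $\Psi$ as the price of conversion.

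**Theorem 1.** *Let Assumption 2 hold, and let $n\ge1$ and $k\ge2$.*

*(a) For every regressor and every $P$ satisfying Assumption 1, DAS has $\mathbb E\mathcal L\le C\min\{1,\Psi(n,k)\}$.*

*(b) There is a linear smoother on $[0,1]$, depending only on $R$, with the following property. Every estimator has $\mathbb E\mathcal L\ge c\min\{1,\Psi(n,k)\}$ at some $P$ for which this smoother satisfies Assumption 1.*

All proofs are in the Appendix. Part (b) applies to all estimators, including those that know the regressor and the distribution of $X$.

Let $\mathcal E(n,k)$ denote the smallest expected loss that a converter can guarantee over all pairs satisfying Assumption 1. Theorem 1 says that $\mathcal E\asymp\min\{1,\Psi\}$, and we can evaluate this expression for power laws.

**Corollary 1.** *Let $R(m)=Am^{-2r}$ with $A\ge5$ and $0<r<1/2$. Put $\kappa=\max\{0,1-\frac1{4r}\}$. Then*
$$\mathcal E(n,k)\asymp\min\big\{1,\;\sqrt k\,n^{-r},\;(k/n)^{\kappa}\big\}.$$

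At a small fixed accuracy, the required sample size is therefore of order $k^{1/(2r)}$ for $r\le1/4$ and of order $k$ for $r>1/4$. The exponent of $k$ drops from two to one at $r=1/4$. For example, a cube-root regressor needs order $k$ patients, whereas the series bound asks for $k^{3/2}$.

The general formula also locates the boundary more precisely.

**Corollary 2.** *Under Assumption 2, $O(k)$ patients suffice at every fixed accuracy if and only if*
$$\int_1^\infty\frac{R(m)}{\sqrt m}\,dm<\infty.$$

We now consider continuous outcomes.

**Assumption 3.** The outcome lies in $[0,1]^q$. For every $x$, the density $f(\cdot\mid x)$ has Hölder norm of order $\beta>0$ at most $\Lambda$, where $\Lambda>1$.

**Theorem 2.** *Let $R$ and $\kappa$ be as in Corollary 1, and put $s=\beta/q$. The best expected loss that a converter can guarantee under Assumptions 1 and 3 is of order $n^{-\theta}$, where*
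$$\theta=\max\Big\{\frac{2rs}{2s+1},\;\frac{s\kappa}{s+\kappa}\Big\}.$$
*DAS attains this rate. The lower bound holds for all estimators with the smoother of Theorem 1(b).*

The first exponent is that of FlexCode. The second is strictly larger exactly when $r>1/4$ and $s<(4r-1)/(2-4r)$. Any regressor with $r>1/4$ thus gives an improvement once the outcome has enough dimensions. FlexCode's exponent is optimal in all other cases.

We finally consider computation. DAS takes exponential time, but linear smoothers do not need it.

**Theorem 3.** *For every linear regressor, Theorem 1(a) and the upper bound of Theorem 2 hold with blocked DDR in place of DAS.*

This conclusion does not extend to arbitrary regressors. Call a converter *$Q$-limited* if it makes at most $Q$ calls, each using the covariates of a set of patients whose indices are fixed in advance. The responses may be any numbers in $[-1,1]$, chosen after seeing the data and the earlier answers.

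**Theorem 4.** *In the setting of Theorem 2, there is a $\delta>0$ such that the following holds for large $n$ and all $n\le Q\le\exp(n^\delta)$. Every $Q$-limited converter has*
$$\mathbb E\mathcal L\ge c\,(n^{2r}\log Q)^{-s/(2s+1)}$$
*for some regressor and some $P$ satisfying Assumptions 1 and 3.*

Thus a $Q$-limited converter needs $Q\ge\exp(n^{\Omega(1)})$ to improve on FlexCode's exponent for every regressor.

## 5. Conclusion

We determined, up to constants, what a regression learning curve implies about conditional distribution estimation. If $\int R(m)m^{-1/2}dm$ converges, the regressions force the conditional law close to low rank, and a sample size linear in the number of outcomes suffices. For power laws with $r\le1/4$, the series conversion is already optimal. Linear smoothers reach the optimum through a small change to DDR.

The results are worst-case guarantees, and we have not optimized their constants for small trials. Theorem 4 also leaves open whether subsampling patients by outcome can give an efficient optimal converter for nonlinear regressors.

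## 6. Appendix

### 6.1 Preliminaries

Let $\mathcal N(S,t)$ be the smallest number of closed balls of radius $t$, centered in $S$, that cover $S$. Throughout, $G$ is a standard Gaussian vector on the span of the vectors under discussion. Besides the inequalities of Hoeffding and Pinsker, we use three standard results.

- *Fano* (Tsybakov, 2009, Chapter 2). Suppose that $M$ laws have pairwise Kullback–Leibler divergence at most $D$, and that a test identifies each with error probability at most $1/4$. Then $\frac34\log M\le D+\log2$.
- *Dudley* (1967). If a finite-dimensional set $S$ contains zero and lies in the ball of radius $d$ about zero, then $\mathbb E\sup_{v\in S}\langle G,v\rangle\le C\int_0^d\sqrt{\log\mathcal N(S,t)}\,dt$.
- *Random matrices* (Vershynin, 2018, Theorem 4.4.5). An $N\times L$ matrix of independent uniform signs has operator norm at most $C(\sqrt N+\sqrt L+t)$ with probability at least $1-2e^{-t^2}$.

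For any vectors $v_1,\dots,v_k$ in a Hilbert space, we have the width identity
$$\sum_y\|v_y\|=\sqrt{\tfrac\pi2}\;\mathbb E\sum_y|\langle G,v_y\rangle|=\sqrt{\tfrac\pi2}\;\mathbb E\sup_{\phi\in[-1,1]^k}\Big\langle G,\sum_y\phi(y)v_y\Big\rangle.\tag{4}$$

By Assumption 2, $mR(m)$ increases continuously to infinity. For $j\ge0$, define $m_j$ by $m_jR(m_j)=2^jR(1)$, and put $\gamma_j=\sqrt{R(m_j)}$. Then $m_0=1$ and $2^{1/(1-a)}\le m_{j+1}/m_j\le2^{1/(1-b)}$. Since $\gamma_{j+1}^2/\gamma_j^2=2m_j/m_{j+1}$, we obtain
$$c\le\gamma_{j+1}/\gamma_j\le1-c.\tag{5}$$
Splitting the integral at the points $m_j$ gives
$$\Psi(n,k)\asymp\sum_{j\ge0}t_j,\qquad t_j=\min\Big\{\gamma_j2^{j/2},\;\gamma_j\sqrt k,\;\sqrt{k2^j/n}\Big\}.$$
We also write $\Gamma_j=\sum_{i\ge j}\gamma_i\sqrt{\min(2^i,k)}$.

**Lemma 1.** (Evaluating $\Psi$) *We always have $\Psi\ge c\min\{1,\sqrt{k/n}\}$. Moreover:*

*(i) If $k\le4nR(n)$ and $m_j\le n<m_{j+1}$, then $\Psi\asymp t_j\asymp\sqrt{kR(n)}$.*

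*(ii) If $4nR(n)<k\le n$, let $j$ be the first index with $\gamma_j^2\le k/n$. Then $j\ge1$, $m_{j-1}<n$, $2^j\le k$ and $\gamma_j^2\asymp k/n$. In addition,*
$$\Psi\asymp\Gamma_j\asymp\sum_{j\le i\le\log_2k}\gamma_i2^{i/2}.$$

*Proof.* The first claim follows by considering $t_0$.

In case (i), we have $\gamma_j^2\asymp R(n)$ and $2^j\asymp nR(n)$, so $t_j\asymp\sqrt{kR(n)}$. Bound $t_i$ by its third entry for $i\le j$ and by its second entry for $i>j$. Both resulting sums are geometric and have the same order as $t_j$.

In case (ii), $\gamma_0^2\ge5$ gives $j\ge1$, and (5) gives $\gamma_j^2\asymp k/n$. Since $R(m_{j-1})>k/n>R(n)$, we have $m_{j-1}<n$. Hence $2^{j-1}R(1)<nR(n)<k$. For $i\ge j$, we have $t_i=\gamma_i\sqrt{\min(2^i,k)}$. The earlier terms sum to at most $C\sqrt{k2^j/n}\le Ct_j$. Finally, the terms with $2^i>k$ decay geometrically by (5). ∎

### 6.2 Proof of the Upper Bound

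Let $K=\{g_\phi=\sum_y\phi(y)p_y:\phi\in[-1,1]^k\}$. This set contains zero, lies in the unit ball and has dimension at most $k$. Define
$$w_N=\min_{\dim V\le N}\sum_y\operatorname{dist}(p_y,V),$$
where $V$ ranges over subspaces of $L_2(P_X)$. The minimum exists because we may project $V$ into the span of the $p_y$.

**Lemma 2.** (Learnable endpoints $\implies$ small entropy) *Under Assumptions 1 and 2,*
$$\log\mathcal N(K,8\gamma_j)\le C\sum_{i=1}^j\min(2^i,k).$$

*Proof.* Consider $M$ points of $K$ that lie in a ball of radius $8\gamma_{i-1}$ and are more than $8\gamma_i$ apart. Comparing volumes gives $M\le(1+2\gamma_{i-1}/\gamma_i)^k$, so $\log M\le Ck$.

For each of these points $g_\phi$, run the regressor on $m=\lceil m_i\rceil$ observations of the endpoint $\phi/2$. By Markov's inequality, its error is less than $2\gamma_i$ with probability at least $3/4$. The functions $g_\phi/2$ are more than $4\gamma_i$ apart, so choosing the nearest one identifies the point with probability at least $3/4$.

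Two random signs with means $u,v\in[-\frac12,\frac12]$ have divergence at most $(u-v)^2/(1-v^2)\le\frac43(u-v)^2$. The $M$ sample laws therefore have pairwise divergence at most $\frac43m(8\gamma_{i-1})^2\le C2^i$. Fano's inequality gives $\log M\le C2^i$.

A maximal separated set is a cover, so
$$\log\mathcal N(K,8\gamma_i)\le\log\mathcal N(K,8\gamma_{i-1})+C\min(2^i,k).$$
We conclude by induction from $\mathcal N(K,8\gamma_0)=1$. ∎

**Lemma 3.** (Small total residual $\implies$ small uniform residual) *For every $N\ge1$, there is a subspace $V$ of dimension at most $2N$ with*
$$\sum_y\operatorname{dist}(p_y,V)\le w_N\quad\text{and}\quad\sup_{g\in K}\operatorname{dist}(g,V)\le w_N/\sqrt N.$$

*Proof.* Let $V_0$ attain $w_N$, and let $v_y$ be the component of $p_y$ orthogonal to $V_0$. The positive operator
$$T=\sum_{y:v_y\ne0}\frac{v_y\otimes v_y}{\|v_y\|}$$
has trace $w_N$. Obtain $V$ by adjoining the $N$ leading eigenvectors of $T$ to $V_0$, or its whole range if its rank is smaller.

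A unit vector $u\perp V$ then has $\langle u,Tu\rangle\le w_N/N$. By the Cauchy–Schwarz inequality,
$$|\langle u,g_\phi\rangle|\le\sum_y|\langle u,v_y\rangle|\le\sqrt{w_N\langle u,Tu\rangle}\le w_N/\sqrt N.\qquad∎$$

**Lemma 4.** (Learnable endpoints $\implies$ low rank) *Under Assumptions 1 and 2, $w_{2^j}\le C\Gamma_j$ for every $j\ge0$.*

*Proof.* Suppose that every point of $K$ lies within distance $d$ of a subspace $V$. Project $K$ onto $V^\perp$, which cannot increase its covering numbers. Equation (4) and Dudley's inequality give
$$\sum_y\operatorname{dist}(p_y,V)\le C\int_0^d\sqrt{\log\mathcal N(K,t)}\,dt.$$

Fix $i$ with $2^i\le k$. By Lemma 2, the part of the integral above $8\gamma_i$ is at most $Cd\,2^{i/2}$. The part below $8\gamma_i$ is at most
$$C\sum_{l\ge i}\gamma_l\Big(2^{i/2}+\sum_{u=i+1}^{l+1}\sqrt{\min(2^u,k)}\Big)\le C\Gamma_i,$$
where we exchanged the sums and used (5). Thus, for a constant $C_2$,
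$$\sum_y\operatorname{dist}(p_y,V)\le C_2\big(d\,2^{i/2}+\Gamma_i\big).\tag{6}$$

Equation (5) also gives $\Gamma_j\le C_1\Gamma_{j+1}$ for a constant $C_1$. Choose an integer $j_0\ge0$ with $C_1C_22^{-j_0/2}\le\frac12$, and put $z_j=w_{2^j}/\Gamma_j$.

Taking $V=\{0\}$, $d=1$ and $i=0$ in (6) shows that $w_{2^j}\le C\Gamma_0$. Hence $z_j\le C$ for $j\le j_0$.

Now let $j\ge j_0$ and $2^j\le k$. Apply (6) with $i=j-j_0$ to the subspace from Lemma 3 with $N=2^j$. We obtain
$$w_{2^{j+1}}\le C_2\big(2^{-j_0/2}w_{2^j}+\Gamma_{j-j_0}\big),$$
and therefore $z_{j+1}\le\frac12z_j+C_2C_1^{j_0+1}$. This recursion keeps $z_j$ bounded. Finally, $w_{2^j}=0$ once $2^j\ge k$. ∎

The next lemma uses the maximum determinant argument from optimal design (Kiefer and Wolfowitz, 1960; Mikhalev and Oseledets, 2018).

**Lemma 5.** (Low rank $\implies$ few endpoints suffice) *Let $u_1,\dots,u_k$ span a space of dimension at most $D$, and write $u(\phi)=\sum_y\phi(y)u_y$. There are sign vectors $\phi_1,\dots,\phi_{2D}$ such that, for all vectors $e_1,\dots,e_{2D}$,*
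$$\sum_y\operatorname{dist}\big(u_y,\operatorname{span}(e_1,\dots,e_{2D})\big)\le\Big(\frac\pi2\sum_j\|e_j-u(\phi_j)\|^2\Big)^{1/2}.$$

*Proof.* Let $E=\{(\langle v,u_y\rangle)_{y\le k}:v\in L_2(P_X)\}\subseteq\mathbb R^k$. It has dimension $D'\le D$, and we may assume $D'\ge1$. Write $\bar\phi$ for the Euclidean projection of $\phi$ onto $E$.

Choose sign vectors $\phi_1,\dots,\phi_{2D}$, allowing repetitions, that maximize the determinant of $J=\sum_j\bar\phi_j\bar\phi_j^\top$ on $E$. The maximum is positive because sign vectors span $\mathbb R^k$.

Take any further sign vector $\phi_0$, and put $J_+=J+\bar\phi_0\bar\phi_0^\top$. The Cauchy–Binet formula and maximality give
$$(2D+1-D')\det J_+=\sum_{j=0}^{2D}\det\big(J_+-\bar\phi_j\bar\phi_j^\top\big)\le(2D+1)\det J.$$
Since $\det J_+=(1+\bar\phi_0^\top J^{-1}\bar\phi_0)\det J$, we obtain $\bar\phi_0^\top J^{-1}\bar\phi_0\le1$. Thus $(\phi_0^\top z)^2\le z^\top Jz$ for every $z\in E$.

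Define $\Phi:E\to\mathbb R^{2D}$ by $\Phi z=(\phi_j^\top z)_j$. Maximizing over $\phi_0$ shows that $|z|_1\le|\Phi z|_2$ on $E$. The pseudoinverse $\Phi^+$ therefore satisfies $\Phi^+\Phi z=z$ on $E$, and $|\Phi^+\alpha|_1\le|\Phi\Phi^+\alpha|_2\le|\alpha|_2$ for all $\alpha\in\mathbb R^{2D}$.

The first property gives $u_y=\sum_j\Phi^+_{yj}u(\phi_j)$. Put $v_j=e_j-u(\phi_j)$. The second property and (4) bound the sum of distances by
$$\sum_y\Big\|\sum_j\Phi^+_{yj}v_j\Big\|=\sqrt{\tfrac\pi2}\;\mathbb E\big|\Phi^+(\langle G,v_j\rangle)_j\big|_1\le\Big(\frac\pi2\sum_j\|v_j\|^2\Big)^{1/2}.\qquad∎$$

We include the following two standard arguments in the forms that we need.

**Lemma 6.** (Linear fit; after Forster and Warmuth, 2002) *Let $F$ be a fixed space of square-integrable functions with $\dim F\le D$. The estimator (1) satisfies*
$$\mathbb E\sum_y\|\tilde p_y-p_y\|\le\sum_y\operatorname{dist}(p_y,F)+\sqrt{2kD/m}.$$

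*Proof.* Take $x=X_{m+1}$ from an independent patient. Fix $y$, and put $U_i=\mathbb 1(Y_i=y)$, $e=U-HU$ and $\lambda=1-H_{m+1,m+1}$. Equation (1) gives
$$U_{m+1}-\tilde p_y(x)=(1-\lambda^2)U_{m+1}+\lambda e_{m+1}.$$
By the Cauchy–Schwarz inequality, its square is at most
$$(1-\lambda^2)U_{m+1}+e_{m+1}^2\le2H_{m+1,m+1}U_{m+1}+e_{m+1}^2.$$

Exchangeability gives $\mathbb Ee_{m+1}^2=\mathbb E|e|_2^2/(m+1)\le\inf_{f\in F}\mathbb E(U_1-f(X_1))^2$. Subtracting the noise variance $\mathbb E(U_1-p_y(X_1))^2$ yields
$$\mathbb E\|\tilde p_y-p_y\|^2\le\operatorname{dist}(p_y,F)^2+2\,\mathbb E\big[H_{m+1,m+1}\mathbb 1(Y_{m+1}=y)\big].$$
The last terms sum over $y$ to $2\mathbb E\operatorname{tr}(H)/(m+1)\le2D/m$. Take square roots, sum over $y$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 7.** (Validation; after Yatracos, 1985) *For fixed candidates $f_1,\dots,f_M$, the minimizer of (2) has expected loss at most*
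$$3\min_j\mathcal L(f_j,f)+C\sqrt{\log(2M)/m}.$$

*Proof.* Let $P_j$ be the joint law formed from $P_X$ and $f_j$. Put $\Delta_j=\max_{S\in\mathcal S}|P_j(S)-P(S)|$, so that $2\Delta_j\le\mathcal L(f_j,f)$.

The variable $\eta=\max_j|\hat\Delta_j-\Delta_j|$ is bounded by the largest deviation of at most $M^3$ averages of variables in $[-1,1]$. Hoeffding's inequality gives $\mathbb E\eta\le C\sqrt{\log(2M)/m}$.

Let $\hat\jmath$ be the chosen index. For every $j$, the definition of $\mathcal S$ gives
$$\mathcal L(f_{\hat\jmath},f_j)\le2\Delta_{\hat\jmath}+2\Delta_j\le4\Delta_j+4\eta\le2\mathcal L(f_j,f)+4\eta.$$
The triangle inequality completes the proof. ∎

**Proof of Theorem 1(a).** The loss is at most two, so Lemma 1 handles $n<4$ and $k>n$. In the remaining cases, we use $R(\lfloor n/4\rfloor)\le CR(n)$ and $\mathcal L(\hat p,p)\le\sum_y\|\hat p_y-p_y\|$. By Lemma 7, Step 4 costs a constant factor and an additive term of at most $C\sqrt{k/n}\le C\Psi$.

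Consider first case (i) of Lemma 1. The coordinates of a uniform sign vector are orthonormal, so Bessel's inequality gives
$$\sum_y\|\check p_y-p_y\|^2\le2^{-k}\sum_\phi\|\hat g_\phi-g_\phi\|^2.$$
The normalized series estimate thus has expected loss at most $C\sqrt{kR(n)}\le C\Psi$.

Consider next case (ii), and put $N=2^j\le k$. Take $V$ from Lemma 3, and let $u_y$ be the projection of $p_y$ onto $V$. Lemma 5 supplies $4N$ sign vectors that depend only on $P$. Each satisfies $\|g_\phi-u(\phi)\|\le w_N/\sqrt N$. If $F$ is the span of their fitted regressions, then
$$\mathbb E\sum_y\operatorname{dist}(p_y,F)\le w_N+C\sqrt{4N}\Big(\sqrt{R(n)}+\frac{w_N}{\sqrt N}\Big).$$

Apply Lemma 6 conditionally on part one. Then apply Lemma 7 to the $2^{4Nk}$ candidates, conditionally on parts one and two. The winner for this $N$ has expected loss at most
$$C\Big(w_N+\sqrt{NR(n)}+\sqrt{Nk/n}\Big).$$
We have $R(n)\le k/n\asymp\gamma_j^2$, so the last two terms are at most $C\Gamma_j$. Lemma 4 bounds the first term in the same way. Finally, $\Gamma_j\asymp\Psi$ by Lemma 1. ∎

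### 6.3 Proof of the Lower Bound

Let $X$ be uniform on $[0,1]$. Write $\chi_{iu}$ for the function that equals $1$ on the left half and $-1$ on the right half of the $u$th dyadic interval of length $2^{-i}$, and zero elsewhere.

Our regressor is a regressogram. For $m_j\le m<m_{j+1}$, it adds the responses in the dyadic interval of length $2^{-j}$ containing $x$, and multiplies the sum by $2^j/m$. Its variance is at most $2^j/m\le R(m)/5$. Its squared bias is the squared norm of the part of $g_\phi$ spanned by the $\chi_{iu}$ with $i\ge j$.

**Lemma 8.** (Hard instances) *Let $\mu$ be a probability measure on the outcome space, and let $\mathcal I$ be a finite set of levels. For $i\in\mathcal I$ and $l\le L_i$, let $\psi_{il}$ be disjointly supported functions with $|\psi_{il}|\le1$ and $\int\psi_{il}\,d\mu=0$. Suppose that, for numbers $\mu_i,c_0>0$,*
$$\mu(\psi_{il}\ne0)\le\mu_i/L_i\quad\text{and}\quad\int|\psi_{il}|\,d\mu\ge c_0\mu_i/L_i.$$
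*Let $c_*$ be a sufficiently small constant, and suppose that*
$$0\le\varepsilon_i\le c_*\min\Big\{\mu_i,\;\gamma_i\sqrt{\min(2^i,L_i)},\;\sqrt{2^iL_i\mu_i/n}\Big\}.\tag{7}$$
*For sign matrices $\sigma^i\in\{-1,1\}^{2^i\times L_i}$, define conditional densities with respect to $\mu$ by*
$$f_\sigma(y\mid x)=1+\sum_{i\in\mathcal I}\frac{\varepsilon_i}{\mu_i}\sum_{u,l}\sigma^i_{ul}\,\chi_{iu}(x)\,\psi_{il}(y).$$
*Then every estimator has expected loss at least $\frac{c_0}8\sum_i\varepsilon_i$ at some $f_\sigma$ for which the regressogram satisfies Assumption 1.*

*Proof.* We take $c_*\le1/4$, so that $f_\sigma\ge1/2$. Draw all signs independently and uniformly. Apply the random matrix bound with $t=2\sqrt{2^i}$. Outside an event of probability at most $2\sum_{i\ge0}e^{-4\cdot2^i}<1/8$, we have
$$\|\sigma^i\|_{\mathrm{op}}\le C\big(\sqrt{2^i}+\sqrt{L_i}\big)\quad\text{for all }i\in\mathcal I.$$
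Call such a $\sigma$ good.

We first check Assumption 1. The vector $(\int\phi\psi_{il}\,d\mu)_l$ has Euclidean norm at most $\mu_i/\sqrt{L_i}$. For good $\sigma$, the level $i$ part of $g_\phi$ therefore has norm at most
$$\frac{\varepsilon_i\|\sigma^i\|_{\mathrm{op}}}{\sqrt{2^iL_i}}\le\frac{C\varepsilon_i}{\sqrt{\min(2^i,L_i)}}\le Cc_*\gamma_i.$$
By (5), the squared bias at $m_j\le m<m_{j+1}$ is at most $Cc_*^2\gamma_{j+1}^2$. This is at most $R(m)/2$ for small $c_*$, so Assumption 1 holds.

We next apply Assouad's method. The terms of $f_\sigma-1$ have disjoint supports. Let $\omega_{iul}$ be the $L_1(P_X\otimes\mu)$ norm of the term indexed by $(i,u,l)$. Then $\Omega=\sum\omega_{iul}\ge c_0\sum_i\varepsilon_i$.

Given an estimator, choose each $\hat\sigma^i_{ul}$ according to which alternative is closer to it in $L_1$ on that support. Its loss is at least
$$\sum_{i,u,l}\omega_{iul}\,\mathbb 1(\hat\sigma^i_{ul}\ne\sigma^i_{ul}).\tag{8}$$

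Sample laws that differ in one sign at level $i$ have divergence at most
$$n\cdot\frac{\mu_i}{2^iL_i}\cdot\frac{(2\varepsilon_i/\mu_i)^2}{1/2}\le8c_*^2\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Each sign is therefore wrong with probability at least $1/4$, and (8) has mean at least $\Omega/4$.

Expression (8) never exceeds $\Omega$, so the values of $\sigma$ that are not good contribute at most $\Omega/8$ to this mean. Some good $\sigma$ must have expected loss at least $\Omega/8$. ∎

**Proof of Theorem 1(b).** Give each pair $(i,l)$ two outcome values of mass $\mu_i/(2L_i)$, on which $\psi_{il}$ equals $1$ and $-1$. This is possible if $\sum_i\mu_i=1$ and $\sum_iL_i\le k/2$.

In case (i) of Lemma 1, use the single level $j$ with $\mu_j=1$ and $L_j=\lfloor k/2\rfloor$. Condition (7) permits $\varepsilon_j=c\min\{1,t_j\}$, as required.

In case (ii), we have $k>20$. Let $\mathcal I=\{j,\dots,\lfloor\log_2k\rfloor\}$, and put
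$$\Sigma=\sum_{i\in\mathcal I}\gamma_i2^{i/2},\qquad e_i=\frac{\gamma_i2^{i/2}}{\max(1,\Sigma)},\qquad\rho_i=\frac{\gamma_i}{\gamma_j}.$$
Then $\sum_ie_i=\min(1,\Sigma)$ and $\sum_i\rho_i\le C$.

Take $\mu_i$ proportional to $\rho_i+e_i$, and take $L_i=\lceil c_1(2^i+k\rho_i)\rceil$. For a small constant $c_1$, we have $\sum_iL_i\le k/4+\log_2k\le k/2$. Moreover,
$$\mu_i\ge ce_i,\qquad\gamma_i\sqrt{\min(2^i,L_i)}\ge ce_i,\qquad\frac{2^iL_i\mu_i}n\ge c\,2^i\rho_i^2\,\frac kn\ge c\,2^i\gamma_i^2\ge ce_i^2.$$
Condition (7) therefore permits $\varepsilon_i=ce_i$. Lemma 8 gives the bound $c\min(1,\Sigma)$, and $\Sigma\asymp\Psi$.

Finally, if $k>n$, use only $\max(n,2)$ outcome values. The cases above and the first claim of Lemma 1 then give a constant lower bound. ∎

### 6.4 Proofs of the Remaining Results

**Proof of Corollary 1.** The integrand of $\Psi$, taken with respect to $dm/m$, is comparable to
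$$\min\big\{m^{1/2-2r},\;\sqrt k\,m^{-r},\;\sqrt{k/n}\,m^{1/2-r}\big\}.$$
The minimum of the last two entries peaks at $m=n$. Its maximum and its integral both have order $\sqrt k\,n^{-r}$. If $r\le1/4$, the first entry is at least one, and the result follows.

Now suppose that $r>1/4$ and $k\le n$. The first two entries decrease and the third increases. The third meets the first at $m=(n/k)^{1/(2r)}$, with value $(k/n)^\kappa$. The maximum and the integral thus both have order $\min\{\sqrt k\,n^{-r},(k/n)^\kappa\}$. Lemma 1 covers $k>n$.

The same calculation shows that $\min\{1,\max_jt_j\}$ has the order stated in the corollary. We use this fact below. ∎

**Proof of Corollary 2.** Fix a positive integer $t$. By monotone convergence,
$$\Psi(tk,k)\;\uparrow\;\int_1^\infty\sqrt{mR(m)\min\{R(m),1/t\}}\;\frac{dm}m\qquad\text{as }k\to\infty.$$
If $\int R(m)m^{-1/2}dm$ converges, the right side tends to zero as $t\to\infty$ by dominated convergence. If it diverges, the right side is infinite for every $t$, because $R(m)\to0$. Theorem 1 gives both directions. ∎

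**Proof of Theorem 2.** Every binary endpoint of the rounded label is a binary endpoint of $Y$. Assumption 1 therefore holds for the labels.

Rescaling one cube shows that $\|B_j^*\|_{L_1}\le C$. If we put the true label probabilities in (3), we obtain the $L_2$ projection of $f(\cdot\mid x)$ onto the piecewise polynomials. This projection is bounded on $L_1$ and reproduces local Taylor polynomials, so its error is at most $Ch^\beta$. By Theorem 1(a) and Corollary 1, the expected loss is at most
$$C\Big(k^{-s}+\min\big\{\sqrt k\,n^{-r},(k/n)^\kappa\big\}\Big).$$

Choose $k\asymp n^{\theta/s}$. By the definition of $\theta$, both entries of the minimum are at least of order $n^{-\theta}$, and one has exactly that order. Validation over $h$ adds $C\sqrt{\log(2n)/n}$, which is negligible because $\theta<1/2$.

For the lower bound, divide $[0,1]^q$ into $L\asymp n^{\theta/s}$ equal cubes. In each cube, place a rescaled copy $\psi_l$ of a fixed smooth function with mean zero, supremum norm one and support in the interior. Apply Lemma 8 with Lebesgue measure, a single level $i$ and $\mu_i=1$.

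Choose the level that maximizes $t_i$ at $k=L$. By the last observation in the proof of Corollary 1, condition (7) permits $\varepsilon_i=cn^{-\theta}$. Since $n^{-\theta}\asymp L^{-s}$, taking $c$ small also ensures Assumption 3. ∎

**Proof of Theorem 3.** We first analyze a fixed block length $m$ with $n$ training patients. Define the operator
$$Sg=\mathbb E\sum_{i\le m}W_i(\cdot)\,g(X_i).$$
The estimate of $p_y$ from one block has mean $Sp_y$.

Assumption 1 with $\phi=0$ gives $\sum_i\mathbb E\|W_i\|^2\le R(m)$. For an orthonormal basis $(e_l)$ of $L_2(P_X)$, Bessel's inequality then bounds the Hilbert–Schmidt norm of $S$:
$$\|S\|_{\mathrm{HS}}^2\le m\sum_i\sum_l\big\|\mathbb E[W_i\,e_l(X_i)]\big\|^2\le mR(m).\tag{9}$$

Now average Assumption 1 over uniform sign vectors $\phi$. By linearity, the estimates $\hat p_y^{(1)}$ from one block satisfy
$$\sum_y\mathbb E\|\hat p_y^{(1)}-p_y\|^2\le R(m).\tag{10}$$
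Taking $m=n$ settles case (i) of Lemma 1. For general $m$, independence of the $\lfloor n/m\rfloor$ blocks and (10) give
$$\mathbb E\sum_y\|\hat p_y-Sp_y\|\le\sqrt{2kmR(m)/n}.\tag{11}$$

It remains to bound the biases $b_y=(S-I)p_y$. We use the following consequence of (4). If $\|\sum_y\phi(y)v_y\|\le d$ for all $\phi\in[-1,1]^k$, and $T$ is a Hilbert–Schmidt operator, then
$$\sum_y\|Tv_y\|\le\sqrt{\pi/2}\;d\;\mathbb E\|T^*G\|\le\sqrt{\pi/2}\;d\,\|T\|_{\mathrm{HS}}.\tag{12}$$

Take $V$ from Lemma 3, and let $v_y$ be the component of $p_y$ orthogonal to $V$. Let $\Pi$ be the orthogonal projection onto $(S-I)V$, which has dimension at most $2N$. Jensen's inequality and Assumption 1 give $\|\sum_y\phi(y)b_y\|\le\sqrt{R(m)}$. Hence (12) yields
$$\sum_y\|\Pi b_y\|\le C\sqrt{NR(m)}.$$
Also, $(I-\Pi)b_y=(I-\Pi)(S-I)v_y$. Lemma 3, (9) and (12) give
$$\sum_y\|(I-\Pi)b_y\|\le\sum_y\|v_y\|+\sum_y\|Sv_y\|\le w_N+Cw_N\sqrt{mR(m)/N}.$$

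In case (ii), choose $m=\lceil m_{j-1}\rceil\le n$ and $N=2^j$. Then $mR(m)\asymp N$ and $R(m)\asymp k/n\asymp\gamma_j^2$. By Lemma 4, both bias bounds and (11) are at most $C\Gamma_j\le C\Psi$. The case $k>n$ is trivial as before.

Holding out half of the data changes $\Psi$ by at most a constant factor. Validation over $m$ adds $C\sqrt{\log(2n)/n}$. This is at most $C\Psi$, because
$$\Psi(n,k)\ge\Psi(n,2)\ge c\sqrt{R(n)}\ge cn^{-b/2}.$$
The proof of the upper bound in Theorem 2 now applies unchanged. ∎

**Proof of Theorem 4.** We hide one feature inside the regressor. Divide the outcome space into
$$L=\big\lceil(n^{2r}\log Q)^{1/(2\beta+q)}\big\rceil^q$$
cubes with functions $\psi_l$ as in the proof of Theorem 2. Put $\varepsilon=c_1L^{-s}$ for a small constant $c_1$, and set
$$\nu=\frac1r-2,\qquad\delta=\frac\nu3\cdot\frac{2rs}{2s+1}.$$
Our choices ensure that
$$\frac{\varepsilon^2n^{2r}}L\le\frac{c_1^2}{\log Q}\quad\text{and}\quad\varepsilon^\nu\le(\log Q)^{-3}.\tag{13}$$

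*The instance.* Let $X$ be uniform on $[0,1]$, and choose a level $J$ with $2^J\ge10n^2$. Let $\xi=\sum_u\sigma_u\chi_{Ju}$, and define
$$f(y\mid x)=1+\varepsilon\,\xi(x)\sum_l\tau_l\psi_l(y),$$
where all $\sigma_u$ and $\tau_l$ are independent uniform signs. Assumption 3 holds for small $c_1$. Every regression function has the form $\int\phi+\alpha\xi$ with $|\alpha|\le\varepsilon$.

Given $m$ observations, the regressor computes the response mean $\bar Z$ and $\hat\alpha=m^{-1}\sum_iZ_i\xi(X_i)$. It returns $\bar Z+\hat\alpha\xi$ if $m>\varepsilon^{-1/r}$ and $|\hat\alpha|>m^{-r}$. Otherwise it returns the constant $\bar Z$.

The statistics $\bar Z$ and $\hat\alpha$ are unbiased for $\int\phi$ and $\alpha$, with variances at most $1/m$. The error in the coefficient of $\xi$ is always at most $|\hat\alpha-\alpha|+m^{-r}$. The risk is therefore at most $1/m+4m^{-2r}\le5m^{-2r}$, so Assumption 1 holds.

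*The data reveal nothing about $\tau$.* With probability at least $0.9$, the $n$ covariates occupy distinct dyadic intervals of level $J$. Condition on the covariates and on this event. The values $\xi(X_i)$ are then independent uniform signs.

Averaging over these signs shows that the $Y_i$ are i.i.d. uniform and independent of $\tau$. Given the data and $\tau$, the signs $\xi(X_i)$ are independent with means $\varepsilon\sum_l\tau_l\psi_l(Y_i)$.

*The calls do not reveal $\xi$.* Consider the run of the converter in which every call is answered by $\bar Z$. The responses in this run depend only on the data and the converter's own randomness.

For a call on $m$ patients, let $n_l$ count their outcomes in cube $l$. The set of patients is fixed in advance, so $n_l$ is binomial. Its moment generating function gives $\mathbb P(n_l>2m/L+u)\le e^{-u}$. With probability at least $1-1/Q$, we thus have $\max_ln_l\le2m/L+C\log Q$ in all calls.

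Fix a call with $m>\varepsilon^{-1/r}$, and write
$$\hat\alpha=\frac1m\sum_iZ_i\Big(\xi(X_i)-\varepsilon\sum_l\tau_l\psi_l(Y_i)\Big)+\frac\varepsilon m\sum_l\tau_l\sum_iZ_i\psi_l(Y_i).$$
By Hoeffding's inequality, the first term exceeds $m^{-r}/2$ in absolute value with probability at most $2\exp(-m^{1-2r}/8)$. Since $m^{1-2r}\ge\varepsilon^{-\nu}$, (13) bounds this probability by $2Q^{-2}$ for large $n$.

The second term is a weighted sum of the independent signs $\tau_l$. Its squared coefficients sum to at most
$$v=\frac{\varepsilon^2}{m^2}\sum_ln_l^2\le\varepsilon^2\Big(\frac2L+\frac{C\log Q}m\Big).$$
By (13), $m^{2r}v\le1/(16\log Q)$ for small $c_1$ and large $n$. Hoeffding's inequality shows that this term also exceeds $m^{-r}/2$ in absolute value with probability at most $2Q^{-2}$.

A union bound over the calls shows that, with probability at least $1/2$ for large $n$, none of them would make the true regressor return $\xi$. On this event, the true run coincides with the run just considered.

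*The resulting loss.* This event and the output of that run do not depend on the signs $\sigma_u$ of unvisited intervals. These intervals cover at least $0.9$ of the covariate space. Given everything else, the density at any $x$ in such an interval equals $1\pm\varepsilon\sum_l\tau_l\psi_l$ with equal probabilities.

By the triangle inequality, the expected $L_1$ error at $x$ is at least $\varepsilon\|\sum_l\tau_l\psi_l\|_{L_1}\ge c\varepsilon$. The loss averaged over $(\sigma,\tau)$ is therefore at least $c\varepsilon$. Some fixed choice of the signs attains this bound, and $\varepsilon\asymp(n^{2r}\log Q)^{-s/(2s+1)}$. ∎
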